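# A Quadratic Group-Size Threshold for Ex-Post Fairness in Set Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange lottery can be proportionally fair on average and still leave out an entire patient group in every draw. Duppala et al. [2023] showed that fair $k$-set packing admits ex-post fairness up to a constant factor, under conditions that include a "sufficiently large" packing. We ask how far this size condition can be weakened when the number of groups is unrestricted.

Let $\mu$ be the least amount that the linear program (LP) gives to a group. For every $k\ge3$ and $1\le\mu<(k-1)^2$, we construct a kidney exchange in which every packing misses a group. This is asymptotically sharp: if $\mu\ge(1+\eta)k^2$, there is an $O_\eta(k)$-approximate lottery whose every outcome is fair up to a factor depending only on $\eta$. That proof is existential. It rests on a lemma that nearly halves the largest Laplacian eigenvalue of a graph. We also prove a tight lower bound of $1+\Omega(k^2/\mu)$ on the fairness factor for large $\mu$. Finally, for $k\ge9$, rounding that ignores group labels needs $\mu=\Omega(k^2\log c)$ with $c$ groups.

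## 1 Introduction

A kidney exchange program selects vertex-disjoint cycles of length at most $k$ in a directed compatibility graph. This is a $k$-set packing problem with one set per cycle. To protect hard-to-match patients, Duppala et al. [2023] introduced *fair $k$-set packing* (FAIRSP), in which each group should receive a prescribed share of the transplants.

An instance consists of a universe $\mathcal U$ of $n$ elements and nonempty sets $S_1,\dots,S_m$ of size at most $k$, with weights $w_i\ge0$. Each element has one of $c$ colors, also called groups. Positive proportions $p_1,\dots,p_c$ summing to one are given. Write $N_\ell$ for the number of elements of color $\ell$ that a packing covers. FAIRSP asks for a lottery over packings of maximum expected weight, subject to $\mathbb E[N_\ell]$ being proportional to $p_\ell$.

Patients experience only one draw of the lottery. Duppala et al. therefore also give an $O(ck^2)$-approximation whose realized packing is nearly proportional with probability $0.99$. Their theorem assumes a bound on element frequencies, comparable proportions, and a sufficiently large packing. We determine how large the packing must be.

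For $k=3$, consider a directed triangle $(r,e_1,e_2)$, and attach another directed triangle at each of $e_1$ and $e_2$. The four new vertices form a group. Take many copies of this graph and put all the vertices $r$ into one further group $R$. A lottery can serve $R$ while rarely using any particular central triangle, so each four-vertex group receives almost four transplants in expectation. However, a packing that serves $R$ uses some central triangle, and the group attached to that triangle receives nothing.

**Observation 1.** *With three-way cycles, almost four expected transplants per group do not ensure that a single packing serves every group.*

For general $k$, four becomes $(k-1)^2$. We show that, asymptotically, no instance poses a larger obstacle to constant-factor fairness.

## 2 Related Work

For bipartite matching with colored edges, Duppala et al. [2025] obtain a $2$-approximation that violates proportionality by a factor $1+\varepsilon$ once each color has LP mass $\Omega(\varepsilon^{-2}\log c)$. Balasubramanian et al. [2026] round bipartite $b$-matchings with logarithmic additive error per color. Neither result covers sets of size three or more.

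The closest result for general $k$ is the Hall-type theorem of Aharoni, Berger and Meshulam [2005]. It implies that mass $k^2$ per group suffices to cover *one* element of every group. It does not bound the fairness factor by a constant, since one group may receive a single element while another receives $k$ or more.

Examples in which every choice from one class blocks another class are familiar from the theory of independent transversals and rainbow matchings [Szabó and Tardos, 2006; Wdowinski, 2024]. Our lower bound adapts that idea to cycles with colored vertices, and adds gadgets that make it apply to arbitrarily large groups.

Our upper bound borrows repeated halving, followed by splitting along matchings, from Alon's [1992] work on strong colorings. From Bilu and Linial [2006] it borrows the use of the local lemma on connected sets and the passage from set estimates to operator norms.

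## 3 Preliminaries and Main Contributions

Let $v_{i\ell}$ be the number of elements of color $\ell$ in $S_i$. The *mass* of group $\ell$ under a vector $y$ is $\mu_\ell=\sum_i v_{i\ell}y_i$. The LP of Duppala et al. is

$$\max\sum_i w_iy_i\quad\text{subject to}\quad \sum_{i:\,e\in S_i}y_i\le1\ \ (e\in\mathcal U),\qquad \mu_\ell=p_\ell\sum_q\mu_q\ \ (\ell\in[c]),\qquad y\ge0. \tag{1}$$

Its value is at least the FAIRSP optimum OPT.

**Approximation factor.** A lottery has factor $\alpha$ if its expected weight is at least $\mathrm{OPT}/\alpha$.

**Ex-post fairness.** A packing is *$\gamma$-fair* if all $N_\ell$ are positive and $N_\ell/N_q\le\gamma p_\ell/p_q$ for all $\ell,q$. Strongly randomized approximate fairness (SRF) requires a $\gamma$-fair output with probability at least $0.99$.

**Parameters.** The frequency $f$ is the largest number of sets containing one element. The *threshold* $\mu^*(k,\gamma)$ is the infimum of all $\mu$ with this property: every instance, with any number of groups, for which (1) has a feasible solution with all masses at least $\mu$, has a $\gamma$-fair packing.

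### 3.1 Main Contributions

Our first result applies to all algorithms, whatever their running time or approximation factor.

**Theorem 1.** *Let $k\ge3$, $\mu\ge1$ and $\gamma\ge1$. Suppose that one of the following holds:*

*(a) $\mu<(k-1)^2$;*

*(b) $\mu<(k-1)^2\frac{s}{s-t}$ and $\gamma<s/t$, for integers $s>t\ge1$ with $s+t\le k$;*

*(c) $\mu\ge(k-1)^2$ and $\gamma\le1+\frac{(k-1)^2}{4\mu}$.*

*Then there is a kidney exchange instance with cycle cap $k$, $f=2$, uniform proportions and $w_i=|S_i|$ that has no $\gamma$-fair packing. In it, an optimal lottery and an optimal LP solution both give every group mass at least $\mu$. The number of groups depends on the parameters.*

The next theorem shows that (a) has the right leading constant.

**Theorem 2.** *For every $\eta\in(0,1]$ there is $C=C(\eta)$ with the following property. Let $y$ be feasible for (1), with $\mu_\ell\ge(1+\eta)k^2$ for all $\ell$. Then some lottery selects each $S_i$ with probability at least $y_i/(Ck)$, and each of its packings satisfies*
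$$\frac{\mu_\ell}{Ck}\le N_\ell\le\frac{C\mu_\ell}{k}\qquad\text{for all }\ell .$$
*Hence every outcome is $C^2$-fair. If $y$ is optimal, the approximation factor is $Ck$.*

**Remark 1.** Theorem 2 needs no condition on $f$, $c$ or $\vec p$, and its factor is $O_\eta(k)$ in place of $O(ck^2)$. Unlike the result of Duppala et al., it does not come with a polynomial-time algorithm.

**Corollary 1.** *For each $\eta\in(0,1]$ there is $\gamma_\eta$ such that*
$$(k-1)^2\le\mu^*(k,\gamma)\le(1+\eta)k^2\qquad\text{for all }k\ge3,\ \gamma\ge\gamma_\eta .$$
*Any such $\gamma_\eta$ is at least $1+1/\eta$. Moreover, $\mu^*(k,\gamma)=\Theta\big(k^2\frac{\gamma}{\gamma-1}\big)$ uniformly over $k\ge3$ and $\gamma>1$.*

Call an algorithm *color-blind* if it solves (1) and then rounds without further use of the coloring. Both algorithms of Duppala et al., FAIRSAMPLE and FAIRELIMINATE, are color-blind. No improved analysis can bring them down to the threshold.

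**Theorem 3.** *Let $k\ge9$, let $c$ be a multiple of $3$, and let $\gamma>1$. Every color-blind algorithm fails SRF with factor $\gamma$ on some instance with $c$ groups, $f=2$, uniform proportions, and optimal LP masses at least*
$$\frac{k^2\ln c}{33}\Big(\frac{\gamma+1}{\gamma-1}\Big)^2 .$$

## 4 Lower Bounds

### 4.1 Kidney Exchanges with No Fair Packing

**Intuition behind the construction.** One cycle can block $(k-1)^2$ members of a group $A$. To make $A$ larger, we supply its remaining mass through cycles that also contain other groups. Using those cycles to replace the blocked members then unbalances the other groups.

*Proof of Theorem 1.* A *gadget* has a directed *hub* cycle on vertices $r,e_1,\dots,e_{k-1}$. Each $e_j$ also lies on a directed *petal* cycle with $k-1$ new vertices. These $(k-1)^2$ new vertices have color $A$. Each $e_j$ has its own color, and we add $\lceil\mu\rceil$ disjoint monochromatic 2-cycles of that color.

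The gadget also contains $\lceil\mu\rceil$ disjoint copies of each *supply cycle* listed below. In each case we specify how many supply cycles a lottery selects in expectation. This gives mass $(1-\theta)\mu$ to $A$ and mass $\mu$ to each new color.

- **Case (a).** There are no supply cycles, and $\theta=1$.
- **Case (b).** The supply cycle has $s$ vertices of a new color $B$ and $t$ of color $A$. Select $\mu/s$ of them, so $\theta=1-t/s$.
- **Case (c).** Let $h\ge1$ be least with $2^{-h}\mu<(k-1)^2$. Introduce colors $B_j,B'_j$ for $j\in[h]$, and put $B_{h+1}=A$. The supply cycles are triangles colored $(B_j,B_j,B'_j)$ and 2-cycles colored $(B'_j,B_{j+1})$. Select $2^{-j}\mu$ of the former and $(1-2^{-j})\mu$ of the latter, so $\theta=2^{-h}$.

In all cases $\theta\mu<(k-1)^2$. Choose an integer $g$ with $\mu/g+\theta\mu/(k-1)^2\le1$, and take $g$ disjoint gadgets. All vertices $r$ share one color $R$, and every other color is private to its gadget. The listed cycles are the only directed cycles, and each vertex lies on at most two.

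In each gadget, select the hub with probability $\mu/g$. On a disjoint event of probability $\theta\mu/(k-1)^2$, select all petals. Select supply cycles as above, and use the monochromatic 2-cycles to bring the color of each $e_j$ up to mass $\mu$. Every group now has mass exactly $\mu$. The objective equals $c$ times the common mass, so optimal solutions have mass at least $\mu$.

Suppose that a packing is $\gamma$-fair. It serves $R$, so it contains a hub. In that gadget it contains no petal, and $A$ is served only by supply cycles. In case (a) this gives $N_A=0$. In case (b) it gives $N_B/N_A=s/t>\gamma$. Both are contradictions.

In case (c), all counts lie in $[a,\gamma a]$ for some $a>0$. Let $x_j$ and $z_j$ count the selected triangles and 2-cycles of index $j$ in that gadget, and set $z_0=0$. Then $z_{j-1}+2x_j\ge a$ and $x_j+z_j\le\gamma a$, so
$$a-z_j\ \ge\ \tfrac12(a-z_{j-1})-(\gamma-1)a .$$
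Since $z_h=N_A\ge a$, iteration gives $0\ge2^{-h}-2(1-2^{-h})(\gamma-1)$. By the minimality of $h$,
$$\gamma-1>2^{-h-1}\ge\frac{(k-1)^2}{4\mu},$$
a contradiction. ∎

### 4.2 Color-Blind Rounding

*Proof of Theorem 3.* Put $\beta=\frac{\gamma-1}{\gamma+1}$ and $s=\lceil\beta^{-2}\ln c\rceil$. Let $r$ be the largest even integer with $3(r-1)\le k$. Then $r\ge4$ and $k\le3r+2$, so $\binom r2\ge k^2/33$.

A *block* has $r$ sets of unit weight. Each pair of these sets shares an element of its own, and each set has $2(r-1)$ private elements. Divide the colors into triples (gray, red, blue), and give each triple $s$ disjoint blocks. Shared elements are gray. In each block, fix a division of the sets into two halves. An independent fair coin decides which half has red private elements and which has blue.

The constraints $y_i+y_j\le1$ make $y\equiv\frac12$ the unique maximizer of $\sum_i y_i$. It gives every color mass $s\binom r2$, so it is the unique optimum of (1) for every outcome of the coins. A color-blind algorithm's output is therefore independent of the coins. Condition on that output.

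Suppose it takes $t$ sets from the blocks of some triple. It takes at most one per block, so $t\le s$. If $t=0$, it is unfair. Otherwise let $Z$ be the number of red sets minus the number of blue sets. This is a sum of $t$ independent fair signs, and $\gamma$-fairness requires $|Z|\le\beta t$.

Choose $\beta'\in(\beta,1)$ with $1+\beta'^2\le e^{\beta^2}$. If the signs had mean $\beta'$, then $Z\ge\beta't$ would hold with probability at least $1/4$. This is clear for $t=1$. For $t\ge2$ it follows from the bound $\Pr[\mathrm{Bin}(t,\pi)\ge t\pi]>1/4$ for $\pi>1/t$ [Greenberg and Mohri, 2014]. The likelihood ratio of biased to fair signs has second moment $(1+\beta'^2)^t$. Cauchy–Schwarz and symmetry now give
$$\Pr[|Z|>\beta t]\ \ge\ \tfrac18e^{-\beta^2s}\ \ge\ \tfrac1{8ec}.$$
The triples are independent, so the output is $\gamma$-fair with probability at most $e^{-1/(24e)}<0.99$. The same bound holds for some fixed coloring. ∎

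## 5 Matching Upper Bounds

**Challenges and techniques.** We first thin the conflict graph to constant degree, so that no group can be overserved. We then choose representatives for the groups. A choice based on degrees alone loses a factor of two [Haxell, 2001; Szabó and Tardos, 2006]. We avoid this loss by controlling the largest Laplacian eigenvalue during thinning. A second difficulty is that some groups appear only a few times in each set, so one representative is not enough. We serve these groups first, using sets so far apart that Hall's condition survives for the others.

Write $\lambda(G)$ for the largest Laplacian eigenvalue of $G$. It is at least the maximum degree, and it does not increase on passing to a subgraph. Let $\operatorname{conn}(G)$ be one plus the least dimension in which the complex of independent sets of $G$ has nonzero reduced real homology, or $\infty$ if there is no such dimension. We use three facts.

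- **(F1)** If $G$ is nonempty, $d>0$ and $\lambda(G)\le d$, then $\operatorname{conn}(G)\ge|V(G)|/d$ [Aharoni et al., 2005, Theorem 4.1].
- **(F2)** Suppose that disjoint vertex sets $W_\ell$ satisfy $\operatorname{conn}(G[\bigcup_{\ell\in I}W_\ell])\ge|I|$ for all nonempty $I$. Then some independent set has exactly one vertex in each $W_\ell$ [Aharoni and Haxell, 2000; Meshulam, 2001]. This is Proposition 5.1 of Aharoni et al. [2005].
- **(F3)** $\operatorname{conn}$ is additive over disjoint unions of graphs, by the Künneth formula for joins.

For a matrix $(b_{ju})$ whose columns are indexed by vertices, write $b_j(X)=\sum_{u\in X}b_{ju}$.

### 5.1 Halving the Laplacian

**Lemma 1.** *Let $d$ exceed a sufficiently large absolute constant, and put $\varepsilon=d^{-1/100}$. Let $G=(V,E)$ have $\lambda(G)\le d$. Let $b_{ju}\in[-1,1]$ satisfy $\sum_j|b_{ju}|\le d$ for every $u\in V$. Then there is $\sigma\in\{\pm1\}^V$ such that each sign class induces a graph with $\lambda\le(1+13\varepsilon)d/2$, and*
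$$\Big|\sum_u\sigma_ub_{ju}\Big|\le\varepsilon\Big(2\sum_u|b_{ju}|+4d\Big)\quad\text{for all }j. \tag{2}$$

*Proof.* Append the rows of the adjacency matrix to $(b_{ju})$. Absolute column sums are now at most $2d$. Let $B$ be the adjacency matrix divided by $d$. Let $\Lambda$ be diagonal, with $\Lambda_{uu}=1+\varepsilon-\deg(u)/d\in[\varepsilon,2]$. The hypothesis $\lambda(G)\le d$ gives $\Lambda+B\succeq0$.

Choose the signs independently and uniformly. Put $\tau_u=\varepsilon\sigma_u/\Lambda_{uu}\in[-1,1]$ and $q=d^{-1/2}$. For $X,Y\subseteq V$, define
$$\phi_X(u)=\min\{(B\mathbf 1_X)_u,\,2q\},\qquad F(X,Y)=\sum_u\tau_u\phi_X(u)\phi_Y(u).$$

**Step 1: the local lemma.** We use two kinds of bad events.

For a row $j$ and an integer $i\ge0$, let $R_{ji}=\{u:2^{-i-1}<|b_{ju}|\le2^{-i}\}$, and suppose $s=|R_{ji}|\ge1$. The first kind of event is
$$\Big|\sum_{u\in R_{ji}}\sigma_ub_{ju}\Big|>\varepsilon2^{-i}(s+d2^{i/2}).$$
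It involves $s$ signs. By Hoeffding's inequality, its probability is at most $2\exp(-\varepsilon^2s/2-\varepsilon^2d2^{i/2})$. For each $i$, a vertex lies in at most $4d2^i$ of the sets $R_{ji}$.

Call two vertices *linked* if they have a common neighbor. For each pair $(X,Y)$ whose union has size $s\ge1$ and is connected under this relation, the second kind of event is $|F(X,Y)|>\varepsilon^{11}qs$. It involves the at most $ds$ signs on the neighbors of $X\cup Y$. We have
$$\sum_u\phi_X(u)^2\phi_Y(u)^2\le(2q)^3\sum_u(B\mathbf 1_X)_u\le8q^3s,$$
so its probability is at most $2\exp(-d^{0.28}s/16)$. Each vertex is linked to at most $d^2$ others, and hence lies in at most $(ed^2)^s$ connected sets of size $s$. A given sign is thus involved in at most $d(3ed^2)^s$ such events.

For an event $\mathcal E$ involving $|\mathcal E|$ signs, set $x_{\mathcal E}=\Pr[\mathcal E]e^{2|\mathcal E|/d}$. For large $d$, the sum of $x_{\mathcal E}$ over the events involving a given sign is at most
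$$\sum_{i\ge0}8d2^i e^{-d^{0.98}2^{i/2}}+\sum_{s\ge1}2d(3e^3d^2)^se^{-d^{0.28}s/16}\le\frac1d .$$
Therefore $\prod(1-x_{\mathcal E'})\ge e^{-2|\mathcal E|/d}$, where $\mathcal E'$ ranges over the events sharing a sign with $\mathcal E$. This is the condition of the general Lovász local lemma [Alon and Spencer, 2016, Lemma 5.1.1]. Fix signs that avoid all bad events.

Summing over $i$ gives (2). Also, $F(X,Y)$ is the sum of the contributions of the linked components of $X\cup Y$, because no vertex has neighbors in two components. Hence
$$|F(X,Y)|\le\varepsilon^{11}q(|X|+|Y|)\quad\text{for all }X,Y\subseteq V. \tag{3}$$

**Step 2: removing the truncation.** Let $T=B\operatorname{diag}(\tau)B$. Given $X$ and $Y$, form independent random subsets $X'$ and $Y'$ by keeping each member independently with probability $q$.

The variable $Z=(B\mathbf 1_{X'})_u$ has mean $q(B\mathbf 1_X)_u\le q$ and variance at most $\mathbb EZ/d$. Since $(Z-2q)^+\le(Z-\mathbb EZ)^2/(4q)$, we get
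$$(1-q/4)\,\mathbb EZ\le\mathbb E\phi_{X'}(u)\le\mathbb EZ .$$
The same holds for $Y'$. By independence,
$$\big|\mathbb EF(X',Y')-q^2\mathbf 1_X^{\mathsf T}T\mathbf 1_Y\big|\le\frac{q^3}2\sum_u(B\mathbf 1_X)_u(B\mathbf 1_Y)_u .$$
The last sum is at most $\min\{|X|,|Y|\}$, and it also bounds $|\mathbf 1_X^{\mathsf T}T\mathbf 1_Y|$. Put $\omega=\sqrt{2\varepsilon^{11}}$. Applying (3) to $(X',Y')$ and taking expectations yields
$$|\mathbf 1_X^{\mathsf T}T\mathbf 1_Y|\le\min\{|X|,\ |Y|,\ \omega^2(|X|+|Y|)\}. \tag{4}$$

**Step 3: from sets to vectors.** For nonnegative vectors $g,g'$, let $X_x=\{u:g_u>x\}$ and $Y_z=\{u:g'_u>z\}$. Then
$$g^{\mathsf T}Tg'=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{X_x}^{\mathsf T}T\mathbf 1_{Y_z}\,dx\,dz .$$
Use the first bound of (4) where $z<\omega x$, the second where $x<\omega z$, and the third elsewhere. Since $\int_0^\infty x|X_x|\,dx=\|g\|^2/2$, this gives
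$$|g^{\mathsf T}Tg'|\le\omega(\|g\|^2+\|g'\|^2).$$
The matrix $T$ is symmetric. Splitting an arbitrary vector into its positive and negative parts therefore shows that $\|T\|\le4\omega\le\varepsilon^5$.

**Step 4: the Laplacian.** Let $\Sigma=\operatorname{diag}(\sigma)$ and $M=\Lambda^{-1/2}B\Lambda^{-1/2}\succeq-I$. Then $M\Sigma M=\varepsilon^{-1}\Lambda^{-1/2}T\Lambda^{-1/2}$ has norm at most $\varepsilon^3$.

Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue below $-\varepsilon$. Then $M\succeq-\Pi-\varepsilon I$. We can write $\Pi=M'M=MM'$ with $\|M'\|\le1/\varepsilon$, so $\|\Pi\Sigma\Pi\|\le\varepsilon$. For the projection $P=(I\pm\Sigma)/2$ onto either sign class,
$$\|\Pi P\|^2=\|\Pi P\Pi\|\le(1+\varepsilon)/2 .$$
Let $g$ be supported on that class. Applying these bounds to $\Lambda^{1/2}g$ gives
$$-g^{\mathsf T}Bg\le\tfrac{1+3\varepsilon}2\,g^{\mathsf T}\Lambda g\le\tfrac12g^{\mathsf T}\Lambda g+3\varepsilon\|g\|^2 .$$
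By (2) for the adjacency rows, each $u$ has at most $\deg(u)/2+3\varepsilon d$ neighbors in the class. The Laplacian $L'$ of the class thus satisfies
$$\frac{g^{\mathsf T}L'g}d\le\sum_ug_u^2\Big(\frac{\deg u}{2d}+\frac{\Lambda_{uu}}2+6\varepsilon\Big)=\frac{1+13\varepsilon}2\|g\|^2 .\qquad∎$$

### 5.2 Thinning and Separating

**Lemma 2.** *Let $\xi\in(0,1)$, and let $D$ be sufficiently large in terms of $\xi$. Suppose that $\lambda(G)\le2^hD$ for an integer $h\ge0$, and that $(b_{ju})$ has entries in $[0,1]$ and column sums at most $3$. Then $V$ can be partitioned into $2^h$ classes $H$, each satisfying*
$$\lambda(G[H])\le(1+\xi)D,\qquad|b_j(H)-2^{-h}b_j(V)|\le\xi\big(2^{-h}b_j(V)+D\big)\ \text{ for all }j.$$

*Proof.* Apply Lemma 1 to every current class, for $h$ rounds. With $i$ rounds remaining, use the parameter $d_i$, where $d_h=2^hD$, $\varepsilon_i=d_i^{-1/100}$ and $d_{i-1}=(1+13\varepsilon_i)d_i/2$. Since $d_i\ge2^iD$, the sum $\sum_i\varepsilon_i$ tends to zero as $D\to\infty$, uniformly in $h$. Hence $d_i\le(1+\xi)2^iD$ for all $i$.

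Follow a nested sequence of classes. Let $z_i$ be $2^{-i}$ times the value of $b_j$ on the class with $i$ rounds remaining. By (2), $|z_{i-1}-z_i|\le8\varepsilon_i(z_i+D)$. So $(z_0+D)/(z_h+D)\in[1-\xi,1+\xi]$ for large $D$. ∎

**Lemma 3.** *For every integer $\Delta\ge1$ there is $\delta>0$ such that the following holds with $\rho=4^{-\Delta}$. Let $\Gamma$ be a graph on $H$ of maximum degree at most $\Delta$. Let $(b_{ju})$ have entries in $[0,\delta]$ and column sums at most $1$. Then $H$ can be partitioned into $1/\rho$ independent sets $J$ of $\Gamma$, each with $b_j(J)\ge\rho\,(b_j(H)-1)/2$ for all $j$.*

*Proof.* Divide the edges of $\Gamma$ into $2\Delta$ matchings, and process one matching per round. In each current class, pair the vertices joined by that matching. Give a pair $u,u'$ the column $(b_{\cdot u}-b_{\cdot u'})/\delta$, and give an unpaired vertex $u$ the column $b_{\cdot u}/\delta$. Sign these columns by Lemma 1, using an edgeless graph and $d=2/\delta$.

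The signs split the class in two and separate every pair. By (2), if the class has value $z$ in row $j$, each part has value at least $(1-2\varepsilon)z/2-4\varepsilon$. After all rounds, every class $J$ is independent and
$$b_j(J)\ge\rho(1-2\varepsilon)^{2\Delta}b_j(H)-8\varepsilon .$$
This suffices, because $\varepsilon\to0$ as $\delta\to0$. ∎

### 5.3 Constant Fairness Just Above the Threshold

*Proof of Theorem 2.* We fix the constants in order. Let $\xi=\eta/16$ and $r=\lceil1/\xi\rceil$. Let $D\ge2/\xi$ be an integer large enough for Lemma 2. Let $\Delta=(8D)^{4r+4}$, and take $\rho$ and $\delta$ from Lemma 3. All of these depend only on $\eta$.

**Step 1: normalization.** Put $Q=2^hD/k^2$, and round each $y_i$ down to a multiple of $1/Q$. For large $h$, each $y_i$ loses at most half its value and all masses remain at least $\mu_0=(1+8\xi)k^2$. It suffices to prove the two bounds of the theorem for this rounded vector. We will not use the proportionality constraints of (1) in doing so.

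Each element contributes at most one to a mass. We can therefore split every group greedily into subgroups with masses in $[\mu_0,2\mu_0+1]$. The required bounds on $N_\ell$ add over subgroups, so we may assume
$$(1+8\xi)k^2\le\mu_\ell\le5k^2\quad\text{for all }\ell .$$

**Step 2: the conflict graph.** Let $G$ have $kQy_i$ vertices representing $S_i$, and let $V$ be its vertex set. Two distinct vertices are adjacent if their sets intersect. The vertices whose sets contain a given element form a clique of size at most $kQ$. These cliques cover all edges, and each vertex lies in at most $k$ of them. The Laplacian of a clique has norm at most the clique's size, so $\lambda(G)\le k^2Q=2^hD$.

For a vertex $u$ representing $S_i$, put $a_{\ell u}=v_{i\ell}/k$. Then $a_\ell(V)=Q\mu_\ell$. Also *assign* $Qy_iv_{i\ell}$ of the vertices representing $S_i$ to group $\ell$, with no vertex assigned twice.

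Call $\ell$ *diffuse* if the sets with $v_{i\ell}\le\delta k$ contribute at least $3\xi k^2$ to $\mu_\ell$. Otherwise call it *concentrated*.

- For diffuse $\ell$, let $b_\ell$ be the row $a_\ell$ with its entries above $\delta$ replaced by zero. Then $2^{-h}b_\ell(V)\ge3\xi D$.
- For concentrated $\ell$, let $V_\ell$ consist of the vertices $u$ assigned to $\ell$ with $a_{\ell u}>\delta$. Then $(1+5\xi)D\le2^{-h}|V_\ell|\le5D$.

Apply Lemma 2 to the rows $a_\ell$, $b_\ell$ and $\mathbf 1_{V_\ell}$, whose column sums total at most $3$. Put $\lambda_0=(1+\xi)D$. Since $\xi\le1/16$, every resulting class $H$ satisfies
$$\lambda(G[H])\le\lambda_0,\qquad a_\ell(H)\le6D,\qquad b_\ell(H)\ge\xi D\ge2,\qquad(1+\xi)\lambda_0\le|V_\ell\cap H|\le6D. \tag{5}$$
The third bound concerns diffuse groups, and the fourth concerns concentrated groups.

**Step 3: serving the diffuse groups.** Add to $G[H]$ a clique on each $V_\ell\cap H$. The resulting graph $G^+$ has degrees at most $8D$. Let $\Gamma$ join distinct vertices at distance at most $4r+3$ in $G^+$. Its degrees are at most $\Delta$.

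Apply Lemma 3 to $\Gamma$ and the rows $b_\ell$, and let $J$ be any resulting class. Then $J$ is independent in $G$, and $a_\ell(J)\ge\rho/2$ for every diffuse $\ell$.

**Step 4: serving the concentrated groups.** Let $W_\ell$ consist of the vertices of $V_\ell\cap H$ with no $G$-neighbor in $J$. We verify the hypothesis of (F2).

Form a graph $\mathcal P$ on the concentrated groups, joining $\ell$ and $\ell'$ if $G$ has an edge between $V_\ell\cap H$ and $V_{\ell'}\cap H$. Say that $u\in J$ *touches* $\ell$ if it has a $G$-neighbor in $V_\ell\cap H$. If two vertices touch groups at distance $t$ in $\mathcal P$, they are at distance at most $2t+3$ in $G^+$. So groups touched by distinct vertices of $J$ are more than $2r$ apart in $\mathcal P$.

Let $I$ be nonempty and connected in $\mathcal P$, and suppose that exactly $j$ vertices of $J$ touch groups in $I$. If $j\ge2$, choose one touched group in $I$ for each of them. The balls of radius $r$ around these groups in $\mathcal P[I]$ are disjoint, and by connectivity each contains at least $r$ groups. Hence $j\le|I|/r\le\xi|I|$. In every case, therefore, $j<1+\xi|I|$.

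Degrees in $G[H]$ are at most $\lambda_0$, so (5) gives
$$\Big|\bigcup_{\ell\in I}W_\ell\Big|\ge(1+\xi)\lambda_0|I|-j\lambda_0>\lambda_0(|I|-1).$$
By (F1) and integrality, this union induces a graph with $\operatorname{conn}\ge|I|$. For disconnected $I$, apply this to each component and use (F3). Now (F2) supplies an independent set $J'\subseteq\bigcup_\ell W_\ell$ that meets every $W_\ell$.

**Step 5: the lottery.** The set $J\cup J'$ is independent in $G$, so it represents a packing with $N_\ell=k\,a_\ell(J\cup J')$. Steps 3 and 4, together with (5), give
$$\min\{\delta,\rho/2\}\,k\le N_\ell\le6Dk\quad\text{for all }\ell .$$
Since $k\le\mu_\ell/k\le5k$, these are the required bounds.

Finally, choose $H$ and then $J$ uniformly from their partitions. Each vertex lies in $J$ with probability $\rho2^{-h}$. At most one vertex representing $S_i$ lies in $J$. Hence $S_i$ is selected with probability at least $kQy_i\rho2^{-h}=\rho Dy_i/k$. ∎

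### 5.4 Large Groups

It remains to check that Theorem 1(c) has the right order. This is a direct combination of Alon's halving scheme with the recently proved Komlós theorem. That theorem says that any finite family of vectors of Euclidean norm at most one has a signed sum of $\ell_\infty$-norm at most an absolute constant $K$ [Guo et al., 2026; Karingula and Lovett, 2026].

**Proposition 1.** *There is an absolute constant $C_0$ such that, if (1) has a feasible solution with all masses at least $\mu\ge C_0k^2$, then some packing is $(1+C_0k^2/\mu)$-fair.*

*Proof.* Build $G$ and $(a_{\ell u})$ as in Section 5.3, without splitting groups. Take $D$ to be a large absolute integer. Take $h$ so large that rounding $y$ changes each mass by at most one.

In a class of maximum degree at most $d$, sign the vectors $(a_{\cdot u},\,d^{-1/2}\mathbf 1_{N(u)})$, where $N(u)$ is the neighborhood within the class. Their norms are at most $\sqrt2$. Each half then has degrees at most $d/2+K\sqrt d$, and receives half of every $a_\ell$ up to an error of $K$. Starting from $d=2^hD$, after $h$ rounds the degrees are at most $2D$.

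Continue with $4D$ rounds of the pairing procedure of Lemma 3, applied to the edges of $G$. This time, sign the unscaled columns $a_{\cdot u}-a_{\cdot u'}$ and $a_{\cdot u}$ by the Komlós theorem. Each round again has error at most $K$, and the final classes are independent.

Earlier errors are halved in each later round, so the total error is at most $2K$. Every final class is thus a packing with $N_\ell=2^{-4D}D\mu_\ell/k\pm O(k)$. The masses $\mu_\ell$ are proportional to $p_\ell$, which proves the claim. ∎

*Proof of Corollary 1.* The displayed inequalities follow from Theorems 1(a) and 2. For fixed $\gamma>1$, apply Theorem 1(b) with rationals $s/t$ decreasing to $\gamma$. This gives
$$\liminf_{k\to\infty}\frac{\mu^*(k,\gamma)}{k^2}\ge\frac{\gamma}{\gamma-1},$$
and hence $\gamma_\eta\ge1+1/\eta$. For the last assertion, the upper bound is Proposition 1. The lower bound follows from Theorem 1(a) when $\gamma\ge5/4$, and from Theorem 1(c) otherwise. ∎

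Two questions remain open. We do not know the exact limit of $\mu^*(k,\gamma)$ as $\gamma\to\infty$ for fixed $k$; it lies between $(k-1)^2$ and $k^2$. We also do not know whether a lottery as in Theorem 2 can be sampled in polynomial time.
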